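\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Data-driven Dynamic Event-triggered Control:\\ A Counterexample and a Short Proof\\ of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Sun, Wen and Duan (arXiv:2401.03363) control an unknown linear system with bounded disturbances through an event-triggering mechanism (ETM) whose triggering function is reset to a constant $\bar f>0$ at every event. Their main theorem asserts that certain data-driven linear matrix inequalities (LMIs) imply exponential input-to-state stability (ISS) and a positive minimum inter-event time (MIET). That theorem cannot be proved as stated, because its first assertion is false. Under its hypotheses, exponential ISS holds if and only if the feedback has no effect on the plant ($BK=\mathbf{0}$), and a scalar example has a periodic orbit with no disturbance. For the same ETM and the same hypotheses, this paper gives a short, self-contained proof of a corrected theorem. The MIET assertion holds in full, with a bound independent of the initial state. Exponential ISS holds up to an offset of order $\bar f^{1/2}$, and this order cannot be improved in general. Both original assertions are then proved, under the same hypotheses, for a modified update law adapted from a known countdown design.
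\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{W}{hen} a feedback loop is closed over a digital network, every transmission has a cost. Event-triggered control lowers this cost by sending the state only when a monitored quantity reaches a threshold. The quantity may be a function of the state and the sampling error \cite{Tabuada}, or may involve a variable with its own dynamics \cite{Girard}.

A usable ETM must preserve stability and keep its events apart. Disturbances make these goals compete: for several common rules, arbitrarily small disturbances destroy the positive MIET \cite{Borgers}. Known remedies include an absolute threshold \cite{Borgers}, a waiting time after each event (see \cite{DPT} and its references), and a clock-like variable \cite{Berneburg,Chu}.

If the plant is unknown, the gain and the ETM can be computed from recorded data by the formulas of De Persis and Tesi \cite{DT}. For disturbed continuous-time linear systems, De Persis, Postoyan and Tesi \cite{DPT} obtained in this way a global MIET together with practical exponential ISS under a mixed threshold, and together with exponential ISS under a waiting time. Xu, Sun, Wen and Duan \cite{Xu} then proposed an ETM with no waiting time, in which a function decays from a constant $\bar f$ and is reset on reaching zero. Their main result, \cite[Theorem~1]{Xu}, asserts both exponential ISS and a positive MIET.\footnote{All references to \cite{Xu} concern the arXiv text of January 2024. A journal article with the same title appeared later \cite{XuJ}. Its full text was not available for this work, and no claim is made about it.}

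This paper does not give a simpler proof of that theorem at its stated strength, since the statement is false. Under exactly the hypotheses of \cite[Theorem~1]{Xu}, it proves the following about the ETM of \cite{Xu}.
\begin{description}
\item[(i)] The closed loop is practically exponentially ISS, with an explicit offset proportional to $\bar f^{1/2}$.
\item[(ii)] The MIET is positive, uniformly over all initial states and all disturbances with a given bound.
\item[(iii)] The offset can be removed if and only if $BK=\mathbf{0}$, where $B$ is the input matrix and $K$ is the gain.
\end{description}
\noindent The proofs import no lemma from \cite{Xu} or elsewhere. The same estimates show that a modified update law achieves both properties asserted in \cite{Xu}.

Section~\ref{sec2} fixes the setting and Section~\ref{sec3} states the corrected theorem. Section~\ref{sec4} relates it to earlier arguments, Section~\ref{sec5} treats the modified law, and Section~\ref{sec6} gives the counterexample. Conclusions follow in Section~\ref{sec7}, and the theorems are proved in the appendices.

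\section{Preliminaries}\label{sec2}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|d\|_{[0,t]}=\sup_{0\le s\le t}\|d(s)\|$. The symbols $\prec,\preceq,\succ$ refer to the definiteness order on symmetric matrices, whose least and greatest eigenvalues are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$. A block determined by symmetry is written $\star$. Differential relations hold almost everywhere, and $\inf\emptyset=+\infty$.

\subsection{Problem formulation}
The setting is that of \cite{Xu}. The plant is
\begin{align}\label{plant}
\dot x(t)=Ax(t)+Bu(t)+d(t),
\end{align}
with state $x(t)\in\mathbb{R}^n$, input $u(t)\in\mathbb{R}^m$ and disturbance $d(t)\in\mathbb{R}^n$.

\begin{assumption}\label{as1}
The unknown constant real matrices $A,B$ form a stabilizable pair.
\end{assumption}
\begin{assumption}\label{as2}
The signal $d$ is piecewise continuous, and $\|d(t)\|\le\bar d<\infty$ for all $t$.
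\end{assumption}

An off-line experiment records $x$, $\dot x$ and $u$ at $\tau$ instants. These samples are the columns of $\mathcal X_0,\mathcal X_1\in\mathbb{R}^{n\times\tau}$ and $\mathcal U_0\in\mathbb{R}^{m\times\tau}$, respectively. If $\mathcal D_0$ collects the unmeasured disturbance samples, then
\begin{align}\label{data}
\mathcal X_1-\mathcal D_0=A\mathcal X_0+B\mathcal U_0 .
\end{align}

\begin{assumption}\label{as3}
The rank of $[\mathcal U_0^T\ \ \mathcal X_0^T]^T$ is $m+n$.
\end{assumption}
\begin{assumption}\label{as4}
$\mathcal D_0\mathcal D_0^T\preceq\Delta\Delta^T$ for a known $\Delta\in\mathbb{R}^{n\times n}$.
\end{assumption}

The problem is to determine which stability and MIET properties the scheme of \cite{Xu} has under these assumptions.

\section{Main results}\label{sec3}
The scheme is recalled first. Let $t_0=0$, and on $[t_k,t_{k+1})$ put
\begin{align}
u(t)&=Kx(t_k),\qquad e(t)=x(t_k)-x(t),\label{ctrl}\\
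g(t)&=\max\{\beta\|e(t)\|^2-\alpha\|x(t)\|^2,\,0\},\label{gdef}
\end{align}
where $\alpha,\beta>0$. Events are generated by
\begin{align}
t_{k+1}&=\inf\{t>t_k \mid f(t)\le0\},\label{rule}\\
\dot f(t)&=-g(t)-f(t),\qquad f(t_k^+)=\bar f>0.\label{flow}
\end{align}
This is the ETM \cite[(4)--(7)]{Xu}, where $-g$ is written as $\min\{-z^T\Phi z,0\}$. Note that $0\le f\le\bar f$, and that $f(t_{k+1}^-)=0$ whenever $t_{k+1}$ is finite.

To obtain the gain, take $\Omega\succ0$, $\gamma>0$ and $\mathcal Y\in\mathbb{R}^{\tau\times n}$ with
\begin{align}
\begin{bmatrix}
\mathcal X_1\mathcal Y+(\mathcal X_1\mathcal Y)^T+\Omega+\gamma\Delta\Delta^T&\mathcal Y^T\\
\mathcal Y&-\gamma\mathbf I
\end{bmatrix}&\prec0,\label{lmi1}\\
\mathcal X_0\mathcal Y&\succ0,\label{lmi0}
\end{align}
and set
\begin{align}\label{gain}
\mathcal P=(\mathcal X_0\mathcal Y)^{-1},\qquad K=\mathcal U_0\mathcal Y\mathcal P .
\end{align}
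Assumption~\ref{as3} provides a matrix $\mathcal Q\in\mathbb{R}^{\tau\times n}$ with
\begin{align}\label{Qdef}
\mathcal U_0\mathcal Q=K,\qquad \mathcal X_0\mathcal Q=\mathbf 0 .
\end{align}
Finally, $\alpha$, $\beta$ and some $\delta>0$ are required to satisfy
\begin{align}\label{lmi2}
\begin{bmatrix}
-\frac{\delta}{8}\mathcal P\Omega\mathcal P+\alpha\mathbf I&\delta\mathcal P\mathcal X_1\mathcal Q&\delta\mathcal P\Delta\\
\star&\gamma\mathcal Q^T\mathcal Q-\beta\mathbf I&\mathbf 0\\
\star&\star&-\gamma\mathbf I
\end{bmatrix}\preceq0 .
\end{align}

The stability notions are those of \cite[Definition~1]{Xu}.
\begin{definition}\label{de1}
The closed loop is \emph{practically exponentially ISS} if there are $c_1\ge1$ and $c_2,c_3,c_4>0$ such that
\begin{align}\label{iss}
\|x(t)\|\le c_1\exp(-c_2t)\|x(0)\|+c_3\|d\|_{[0,t]}+c_4
\end{align}
for all $t\ge0$, all $x(0)$ and all $d$ satisfying Assumption~\ref{as2}. It is \emph{exponentially ISS} if the same holds with $c_4=0$.
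\end{definition}

Under Assumptions~\ref{as1}--\ref{as4} and (\ref{lmi1})--(\ref{lmi2}), part (i) of \cite[Theorem~1]{Xu} asserts exponential ISS, and part (ii) asserts a positive lower bound on $t_{k+1}-t_k$. The corrected statement uses four constants, all computable from the data:
\begin{align*}
\lambda&=\min\Big\{1,\frac{3\lambda_m(\mathcal P\Omega\mathcal P)}{4\lambda_M(\mathcal P)}\Big\},\qquad
\iota=\frac{16\delta}{\lambda_m(\Omega)},\\
L&=\max\big\{1,\ (\|\mathcal X_1\|+\|\Delta\|)\max\{\|\mathcal Y\mathcal P\|,\|\mathcal Q\|\}\big\},\\
h&=\frac{1}{L\big(3+\sqrt{2\beta/\alpha}\big)} .
\end{align*}

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as4} and (\ref{lmi1})--(\ref{lmi2}) hold, and let $\bar f>0$. Then every solution of (\ref{plant}) under (\ref{ctrl})--(\ref{flow}) exists for all $t\ge0$, and:
\begin{description}
\item[(i)] the closed loop is practically exponentially ISS, with
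\begin{align*}
c_1^2&=\frac{\lambda_M(\mathcal P)}{\lambda_m(\mathcal P)},& c_2&=\frac{\lambda}{2},\\
c_3^2&=\frac{\alpha+\iota}{\lambda\delta\lambda_m(\mathcal P)},& c_4^2&=\frac{\bar f}{h\lambda\delta\lambda_m(\mathcal P)};
\end{align*}
\item[(ii)] for every initial state and every event time $t_k$,
\begin{align}\label{miet}
t_{k+1}-t_k\ge\min\Big\{h,\frac{\bar f}{\alpha\bar d^{2}+\bar f}\Big\}>0;
\end{align}
\item[(iii)] the closed loop is exponentially ISS if and only if $BK=\mathbf 0$.
\end{description}
\end{theorem}

Appendix~\ref{app1} proves Theorem~\ref{th1}.

\begin{remark}
(Why does exponential ISS fail?) The term $g$ is quadratic in $(x,e)$, whereas $\bar f$ is fixed. From a small initial state and with no disturbance, the first event is therefore arbitrarily late, and until then the input is constant. Part (iii) covers every design in which the feedback acts on the plant. In particular, it covers the aircraft example of \cite[Section~VI]{Xu}, where $B$ is a nonzero column and $K$ is a nonzero row.
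\end{remark}

\begin{remark}
(How large should $\bar f$ be?) Suppose that a bound $\bar d>0$ is known. The right-hand side of (\ref{miet}) reaches its largest value $h$ at $\bar f=\alpha\bar d^2h/(1-h)$. With this choice $c_4\le c_3\bar d/\sqrt{1-h}$, so the offset is comparable to the worst-case disturbance term. A larger $\bar f$ increases $c_4$ without improving (\ref{miet}).
\end{remark}

\section{Comparisons}\label{sec4}
\subsection{The argument of Xu, Sun, Wen and Duan}
The proof in \cite[Appendix~A]{Xu} uses the function $x^T\mathcal Px+f/\delta$. Its decay inequality \cite[(40)]{Xu} is valid between events. However, the function jumps up by $\bar f/\delta$ at every event, and its initial value does not vanish with $x(0)$. Hence (\ref{iss}) with $c_4=0$ does not follow. The MIET bound \cite[(44)]{Xu} is in turn expressed through an assumed bound on $\|e\|$, which needs a separate boundedness proof and depends on the initial state.

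The present proof keeps the two summands of that function, and its decay rate $\lambda$. It differs in three places.
\begin{enumerate}
\item Each of the LMIs (\ref{lmi1}) and (\ref{lmi2}) is evaluated at one vector. This replaces the two lemmas that \cite{Xu} imports from \cite{DPT}, as well as the block-matrix computation \cite[(33)--(39)]{Xu}.
\item For a time $h$ after each event, $g$ is bounded in terms of the disturbance alone. This gives the MIET with no stability argument and no bound on the state.
\item The summand $f$ is multiplied by a weight that rises from $0$ to $1$ during that time. The jumps disappear, and the estimate of the previous item pays for the weight. The weight belongs only to the analysis and does not change the ETM.
\end{enumerate}

\subsection{Mixed thresholds and waiting times}
The closest earlier results are those of \cite{DPT}, which have the form of Theorem~\ref{th1}(i)--(ii) but concern other triggering rules. The data representation (\ref{rep}) and the inequality (\ref{test1}) below are due to \cite{DT,DPT}, and Lemma~\ref{le1} is essentially the between-event estimate of \cite{Xu}. Only their derivation is shortened here.

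The observation that the sampling error needs time to become comparable to the state goes back to \cite{Tabuada}, and it underlies the treatment of disturbances in \cite{Borgers,DPT}. Lemma~\ref{le2} is a form of it that avoids differentiating a quotient of norms. Lyapunov functions with clock-dependent weights are also a familiar tool for sampled-data systems \cite{NTC}. What is added here is the weight on $f$ that accounts for the resets, together with the obstruction in Theorem~\ref{th1}(iii).

\section{Extensions}\label{sec5}
By Theorem~\ref{th1}(iii), exponential ISS with $BK\ne\mathbf 0$ requires a different ETM. It suffices to change the update law, so that $f$ is insensitive to the scale of $(x,e)$. Replace (\ref{flow}) by
\begin{align}\label{flow2}
\dot f=-\frac{g}{\|e\|^2}-(1+2L)f-\frac{4L^2}{\alpha}f^2,\quad f(t_k^+)=\bar f,
\end{align}
where the quotient is defined as $0$ when $e=0$. By (\ref{gdef}), the quotient always lies in $[0,\beta]$.

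The idea behind (\ref{flow2}) is not new. It is a data-driven variant of the countdown of Chu, Huang and Sun \cite{Chu}, who build on \cite{Berneburg} and multiply the countdown variable by a quadratic form in $e$ in their Lyapunov function. A Riccati clock plays the same role in \cite{NTC}.

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1}--\ref{as4} and (\ref{lmi1})--(\ref{lmi2}) hold, and let $\bar f>0$. Then every solution of (\ref{plant}) under (\ref{ctrl})--(\ref{rule}) and the modified law (\ref{flow2}) exists for all $t\ge0$, and:
\begin{description}
\item[(i)] the closed loop is exponentially ISS, with $c_1,c_2,c_3$ as in Theorem~\ref{th1};
\item[(ii)] independently of $x(0)$ and $\bar d$, every event time $t_k$ satisfies
\begin{align}\label{miet2}
t_{k+1}-t_k\ge\int_0^{\bar f}\frac{\mathrm ds}{\psi(s)}>0,
\end{align}
where $\psi(s)=\beta+(1+2L)s+4L^2s^2/\alpha$.
\end{description}
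\end{theorem}

Appendix~\ref{app2} proves Theorem~\ref{th2}.

\section{Example}\label{sec6}
The following counterexample to \cite[Theorem~1(i)]{Xu} is solved in closed form, so no simulation is needed.

\subsection{Data and parameters}
Take $n=m=1$, $A=0$, $B=1$ and $d\equiv0$. Run the experiment with $x(0)=1$ and $u\equiv-1$, and sample at $t=0,1$. Then
\begin{align*}
\mathcal X_0=[1\ \ 0],\quad \mathcal X_1=\mathcal U_0=[-1\ \ {-1}],\quad \mathcal D_0=\mathbf 0,
\end{align*}
and Assumptions~\ref{as1}--\ref{as4} hold with $\Delta=1/10$. Choose
\begin{gather*}
\mathcal Y=[1\ \ 0]^T,\quad \mathcal Q=[0\ \ 1]^T,\quad \Omega=1,\quad\gamma=2,\\
\delta=1,\quad\alpha=1/16,\quad\beta=20 .
\end{gather*}
Conditions (\ref{lmi0})--(\ref{Qdef}) hold with $\mathcal P=1$ and $K=-1$. The matrices in (\ref{lmi1}) and (\ref{lmi2}) are
\begin{align*}
\begin{bmatrix}-\frac{49}{50}&1&0\\1&-2&0\\0&0&-2\end{bmatrix},\qquad
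\begin{bmatrix}-\frac1{16}&-1&\frac1{10}\\-1&-18&0\\\frac1{10}&0&-2\end{bmatrix}.
\end{align*}
Both are negative definite: their lower right $2\times2$ blocks are negative definite, with Schur complements $-\frac{49}{50}+\frac12<0$ and $-\frac1{16}+\frac1{18}+\frac1{200}<0$. Thus every hypothesis of \cite[Theorem~1]{Xu} is met.

\subsection{A periodic orbit}
Given any $\bar f>0$, define
\begin{align*}
J(t)=\int_0^t\exp(s)\max\Big\{20s^2-\frac{(1-s)^2}{16},0\Big\}\mathrm ds
\end{align*}
and start from $x(0)=\xi:=(\bar f/J(2))^{1/2}$. Before the first event, $x(t)=\xi(1-t)$ and $e(t)=\xi t$, so (\ref{flow}) gives
\begin{align*}
\exp(t)f(t)=\bar f-\xi^2J(t)=\xi^2\big(J(2)-J(t)\big).
\end{align*}
The integrand of $J$ is nonnegative, and it is positive on $[1,2]$. Hence $t_1=2$ and $x(t_1)=-\xi$. The closed loop is invariant under $x\mapsto-x$, so
\begin{align*}
t_k=2k,\qquad x(t_k)=(-1)^k\xi\qquad\text{for all }k\ge0 .
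\end{align*}
The state does not tend to zero although $d\equiv0$. Exponential ISS therefore fails, even if the constants in (\ref{iss}) are allowed to depend on the solution. Moreover, any estimate (\ref{iss}) for this system needs $c_4\ge(\bar f/J(2))^{1/2}$. The order $\bar f^{1/2}$ in Theorem~\ref{th1}(i) is thus sharp.

\section{Conclusions}\label{sec7}
Under the hypotheses of \cite[Theorem~1]{Xu}, its MIET assertion is true uniformly in the initial state, while its exponential ISS assertion is false unless $BK=\mathbf 0$. Practical exponential ISS holds in its place. Both positive results follow from one dissipation inequality and one short-time estimate. Under the same hypotheses, exponential ISS is recovered, still with a positive MIET, when the update law is replaced by (\ref{flow2}).

\appendices
\section{Proof of Theorem~\ref{th1}}\label{app1}
Put $\mathcal Z=\mathcal X_1-\mathcal D_0$. By (\ref{data}), (\ref{gain}) and (\ref{Qdef}), $\mathcal Z\mathcal Y\mathcal P=A+BK$ and $\mathcal Z\mathcal Q=BK$. Between events, therefore,
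\begin{align}\label{rep}
\dot x=\mathcal Z\mathcal Y\mathcal Px+\mathcal Z\mathcal Qe+d .
\end{align}
Since $\|\mathcal D_0\|\le\|\Delta\|$ by Assumption~\ref{as4}, it follows that
\begin{align}\label{speed}
\|\dot e\|=\|\dot x\|\le L(\|x\|+\|e\|+\|d\|).
\end{align}
The next two lemmas hold under the hypotheses of Theorem~\ref{th1}, however the event times are chosen.

\begin{lemma}\label{le1}
Between events, $W=\delta x^T\mathcal Px$ satisfies
\begin{align}\label{diss}
\dot W\le-\lambda W-\tfrac{\alpha}{2}\|x\|^2+g+\iota\|d\|^2 .
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $p=\mathcal Px$ and $w=\mathcal D_0^Tp$, so that $\|w\|\le\|\Delta^Tp\|$ by Assumption~\ref{as4}. The quadratic form of (\ref{lmi1}) at the vector $(p,-w)$ equals $2p^T\mathcal Z\mathcal Yp+p^T\Omega p+\gamma(\|\Delta^Tp\|^2-\|w\|^2)$. Hence
\begin{align}\label{test1}
2p^T\mathcal Z\mathcal Yp\le-p^T\Omega p .
\end{align}
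Next, apply Young's inequality to $-2\delta w^T\mathcal Qe$, and then evaluate (\ref{lmi2}) at $(x,e,\delta\Delta^Tp/\gamma)$:
\begin{align}
2\delta p^T\mathcal Z\mathcal Qe
&\le2\delta p^T\mathcal X_1\mathcal Qe+\gamma\|\mathcal Qe\|^2+\tfrac{\delta^2}{\gamma}\|\Delta^Tp\|^2\notag\\
&\le\tfrac{\delta}{8}p^T\Omega p+\beta\|e\|^2-\alpha\|x\|^2 .\label{test2}
\end{align}
Also $2\delta p^Td\le\frac{\delta}{16}p^T\Omega p+\iota\|d\|^2$. By (\ref{rep}), these three bounds give
\begin{align*}
\dot W=2\delta p^T\dot x\le-\big(\tfrac34+\tfrac1{16}\big)\delta p^T\Omega p+g+\iota\|d\|^2 .
\end{align*}
Finally, $\frac34\delta p^T\Omega p\ge\lambda W$ by the choice of $\lambda$, and $\frac{\delta}{16}p^T\Omega p\ge\frac\alpha2\|x\|^2$ by the upper left block of (\ref{lmi2}).
\end{IEEEproof}

\begin{lemma}\label{le2}
If $t\in[t_k,t_{k+1})$ and $t-t_k\le h$, then $g(t)\le\alpha\|d\|_{[0,t]}^2$.
\end{lemma}
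\begin{IEEEproof}
Let $E$ be the maximum of $\|e\|$ on $[t_k,t]$. For $s$ in this interval, $x(s)=x(t)+e(t)-e(s)$, so $\|x(s)\|\le\|x(t)\|+2E$. Integrating (\ref{speed}) from $e(t_k)=0$ gives
\begin{align*}
E\le hL\big(\|x(t)\|+3E+\|d\|_{[0,t]}\big).
\end{align*}
By the choice of $h$, this says $\sqrt{2\beta/\alpha}\,E\le\|x(t)\|+\|d\|_{[0,t]}$. Squaring yields $\beta E^2\le\alpha\|x(t)\|^2+\alpha\|d\|_{[0,t]}^2$, and the claim follows from (\ref{gdef}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
\emph{Part (ii).} By Lemma~\ref{le2}, $\dot f\ge-(\alpha\bar d^2+\bar f)$ from $t_k$ until $\min\{t_{k+1},t_k+h\}$. An event requires $f$ to fall from $\bar f$ to $0$, which gives (\ref{miet}). Events therefore do not accumulate. Since the plant is linear with constant input between events, solutions exist for all $t\ge0$.

\emph{Part (i).} On $[t_k,t_{k+1})$ define
\begin{align*}
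\omega(t)=\min\{(t-t_k)/h,\,1\},\qquad V=W+\omega f .
\end{align*}
The product $\omega f$ tends to zero on both sides of each event, because $f$ does so on the left and $\omega$ on the right. So $V$ is locally absolutely continuous on $[0,\infty)$, with $V\ge W$ and $V(0)=W(0)$. By (\ref{diss}) and (\ref{flow}),
\begin{align}
\dot V&\le-\lambda W-\omega f+(1-\omega)g+\iota\|d\|^2+\dot\omega f\notag\\
&\le-\lambda V+(\alpha+\iota)\|d\|_{[0,t]}^2+\bar f/h .\label{Vdot}
\end{align}
The second line uses $\lambda\le1$, $0\le\dot\omega\le1/h$, and Lemma~\ref{le2}, which applies wherever $\omega<1$. Multiply (\ref{Vdot}) by $\exp(\lambda t)$ and integrate. As $\|d\|_{[0,t]}$ is nondecreasing,
\begin{align}\label{Wbound}
W(t)\le\exp(-\lambda t)W(0)+\frac{(\alpha+\iota)\|d\|_{[0,t]}^2+\bar f/h}{\lambda}.
\end{align}
Since $\delta\lambda_m(\mathcal P)\|x\|^2\le W\le\delta\lambda_M(\mathcal P)\|x\|^2$, taking square roots gives (\ref{iss}) with the stated constants.

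\emph{Part (iii).} Inequality (\ref{test1}) holds for every $x$ and reads $2x^T\mathcal P(A+BK)x\le-x^T\mathcal P\Omega\mathcal Px$, so $A+BK$ is Hurwitz. If $BK=\mathbf 0$, the closed loop is $\dot x=Ax+d$ with $A$ Hurwitz, which is exponentially ISS.

Conversely, assume (\ref{iss}) with $c_4=0$. Let $M$ solve
\begin{align*}
\dot M=AM+BK,\qquad M(0)=\mathbf I .
\end{align*}
Fix $T>0$ and a unit vector $v$, and take $d\equiv0$ and $x(0)=\varepsilon v$ with $\varepsilon>0$. For $t<t_1$ one has $x(t)=\varepsilon M(t)v$. Since $g\le\beta\|e\|^2$, (\ref{flow}) then gives
\begin{align*}
\exp(t)f(t)\ge\bar f-\varepsilon^2\beta\int_0^t\exp(s)\|\mathbf I-M(s)\|^2\mathrm ds .
\end{align*}
For small $\varepsilon$ the right-hand side exceeds $\bar f/2$ on $[0,T]$, so $t_1>T$. Dividing (\ref{iss}) at time $T$ by $\varepsilon$ gives $\|M(T)v\|\le c_1\exp(-c_2T)$. As $T$ and $v$ were arbitrary, $M(t)\to\mathbf 0$ as $t\to\infty$, and hence $\dot M(t)\to BK$. Consequently
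\begin{align*}
BK=\lim_{T\to\infty}\int_T^{T+1}\dot M(t)\,\mathrm dt=\mathbf 0,
\end{align*}
because the integral equals $M(T+1)-M(T)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}\label{app2}
\begin{IEEEproof}
\emph{Part (ii).} Between events, $x$ and $e$ evolve independently of $f$, so $g/\|e\|^2$ is a given measurable function of time with values in $[0,\beta]$. Thus (\ref{flow2}) has a unique absolutely continuous solution, which decreases and stays in $[0,\bar f]$ until the next event. It satisfies $-\dot f/\psi(f)\le1$. If $t_{k+1}$ is finite, integration over $[t_k,t_{k+1})$ gives (\ref{miet2}); otherwise there is nothing to prove. As before, solutions exist for all $t\ge0$.

\emph{Part (i).} Use the weight $\|e\|^2$ in place of $\omega$, that is, let $V=W+f\|e\|^2$. Again the added term tends to zero on both sides of each event. So $V$ is locally absolutely continuous, $V\ge W$ and $V(0)=W(0)$. By (\ref{speed}) and Young's inequality,
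\begin{align*}
2fe^T\dot e&\le2Lf\|e\|(\|x\|+\|e\|+\|d\|)\\
&\le\Big(2Lf+\frac{4L^2}{\alpha}f^2\Big)\|e\|^2+\frac\alpha2\big(\|x\|^2+\|d\|^2\big).
\end{align*}
Combine this with (\ref{flow2}), noting that $g=0$ when $e=0$:
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\big(f\|e\|^2\big)\le-g-f\|e\|^2+\frac\alpha2\big(\|x\|^2+\|d\|^2\big).
\end{align*}
Adding (\ref{diss}) gives $\dot V\le-\lambda V+(\alpha+\iota)\|d\|^2$. Hence (\ref{Wbound}) holds without the term $\bar f/h$, and (\ref{iss}) holds with $c_4=0$.
\end{IEEEproof}

\end{document}
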